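# The Value of Gradient Dispersion in D2D-Assisted Federated Learning: Sharp Laws in Fan-Out and Scheduling Granularity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In device-to-device (D2D) assisted federated learning, a user may cut its gradient into chunks and send them to several cluster heads. We determine how much latency this can save in a network of $N$ devices with arbitrary fixed channel gains, power control, and interference treated as noise. The largest possible speed-up over the best schedule with one head per user is $(\tfrac14+o(1))\ln^2N$. Over schedules with $d$ heads per user it is $\Theta(\ln N/\ln(1+d/\ln N))$, for any fixed number of resource blocks. A constant-factor guarantee therefore requires $N^{\Omega(1)}$ heads per user. We also determine how the speed-up depends on the number $X$ of scheduling instants. It is linear in $X$ up to $X\approx\ln N$, then follows $\ln(N/X)\ln(X/\ln N)$, and saturates at $X=\sqrt N$. The logarithmic upper bounds come from a schedule conversion that increases energy by an arbitrarily small fraction. The matching lower bounds need only signal-to-noise ratios (SNRs) of at most $\ln^2N$.

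**Index Terms**—Federated learning, gradient dispersion, MAC scheduler, user association, performance analysis.

## I. Introduction

In federated learning (FL), users train a common model by sending gradients to a server. Only a weighted sum of the gradients is needed, so they can be combined on the way. Abdisarabshali et al. [1] exploit this in their *dispersed cooperative communication* (DCC) mode. Deprived users (DPUs) spread unequal parts of their gradients over communication head users (CHUs), which add up what they receive and forward the result. A MAC scheduler reassigns powers and physical resource blocks (PRBs) at several *fine granular time instants* (FGTIs) in each round.

### A. Motivation and Solution Overview

The aggregate does not depend on how the chunks are routed, so dispersion must earn its extra links through latency or energy. The simulations of [1] show benefits from DCC and from additional FGTIs. They do not isolate the benefit of splitting itself, which requires a comparison with the *best* schedule that does not split. We ask:

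**(Q1)** How much can dispersion save, and how many CHUs per DPU are needed to obtain the saving?

**(Q2)** How many FGTIs are needed to obtain it?

Splitting helps even over fixed channels, because a DPU's best CHU depends on who else is transmitting. To bound this effect, we stretch the slots of a dispersed schedule by random heavy-tailed factors, so that almost every DPU can finish in a few of its old slots. We then construct networks in which no method does better.

### B. Related Work

*1) Dispersion in FL:* Gradient dispersion was introduced in [2] and combined with MAC scheduling in [1]. Both works optimize it numerically. To our knowledge, the order of its worst-case benefit was not known.

*2) Multiple association:* The closest results concern cellular downlinks. For proportional fairness, Kuang et al. [3, Prop. 2] show that the users with multiple associations over the same reuse patterns are fewer than the base stations. They find single association nearly optimal in simulations. The study [4] reports a 20% gain from multi-cell selection. We consider latency over all gain matrices, where the gap turns out to be unbounded.

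*3) Extremal gains:* Worst-case ratios have been studied for transmitter cooperation [5], for local power control on prescribed links [6], and for bounded preemption in deadline scheduling [7]. The last has a $\log n/\log d$ form similar to our law for large $d$.

*4) Techniques:* Our conversion uses Poisson functional representation [8] and wrap-around scheduling [9]. One logarithm in our bounds is the gap between fractional and integral covers [10]. The other comes from combining many densities, an idea familiar from radio broadcast lower bounds [11]. Appendix B uses a weighted form of the Caro–Wei random-order argument.

### C. Summary of Contributions

- We answer (Q1) up to constant factors for every fan-out, with exact leading constants on both sides of $d\approx\ln N$ (Theorem 1).
- We answer (Q2), again with exact leading constants (Theorem 2).
- We give a non-asymptotic conversion that controls latency, energy and the number of FGTIs together (Theorem 3).

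## II. System Model

### A. Networks and Schedules

We consider the D2D phase of one round. There are $n$ DPUs and some CHUs, at most $N$ devices in all, and any DPU may use any CHU. Noise power, PRB bandwidth, power budgets and the gradient size (in nats) are normalized to one. The gain $g_{uh}\in[0,N]$ is the full-power SNR from DPU $u$ to CHU $h$. As in [1], it is the same on all $R$ PRBs. Each DPU has at least one positive gain.

A *schedule* divides time into $X$ intervals, which we identify with the FGTIs that start them. A *slot* $c$ is a pair of an FGTI and a PRB, and $t_c$ is its duration. In slot $c$, DPU $u$ has a power $p_u(c)\ge0$ and a destination $h=h_u(c)$. Its rate is
$$
r_u(c)=\ln\Big(1+\frac{g_{uh}\,p_u(c)}{1+\sum_{v\ne u}g_{vh}\,p_v(c)}\Big).\tag{1}
$$
The powers of a DPU within one FGTI sum to at most one. The DPU sends a fraction $\psi_u(c)\le t_cr_u(c)$ of its gradient in slot $c$, with $\sum_c\psi_u(c)=1$. It spends energy $E_u=\sum_c\psi_u(c)p_u(c)/r_u(c)$, where terms with $\psi_u(c)=0$ are omitted.

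The *latency* is the total duration of the FGTIs. The *fan-out* is the largest number of CHUs to which one DPU sends data.

**Remark 1.** We take all gradients to be ready at the start and the gains to be fixed during the phase. This separates the scheduling benefit of dispersion from fading diversity. We also count every other DPU on the PRB as interference, whereas the displayed D2D formula in [1] omits links ending at the same CHU.

### B. Dispersion Gain

**Definition 1.** Let $T(X)$ be the infimum latency with at most $X$ FGTIs and unrestricted fan-out. Let $T_d$ be the infimum latency with fan-out at most $d$ and any number of FGTIs. The *dispersion gain* is
$$
G_R(N,X,d)=\sup\ T_d/T(X),
$$
where the supremum is over all networks described above. We write $X=\infty$ when the number of FGTIs is unrestricted.

Throughout, $\ell=\ln N$, $M=XR$, $\ln^+x=\max\{0,\ln x\}$, and limits are taken as $N\to\infty$.

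## III. Analysis of the Dispersion Gain

**Theorem 1 (Gain versus Fan-Out).** *For fixed $R$, uniformly over $1\le d\le N$,*
$$
G_R(N,\infty,d)=\Theta\Big(\frac{\ln N}{\ln(1+d/\ln N)}\Big).\tag{2}
$$
*Moreover,*
$$
G_1(N,\infty,d)=(1+o(1))\begin{cases}\dfrac{\ln^2N}{4d}&\text{if } d=o(\ln N),\\[3mm] \dfrac{\ln N}{\ln(d/\ln N)}&\text{if } d/\ln N\to\infty\text{ and } d=N^{o(1)}.\end{cases}\tag{3}
$$

**Theorem 2 (Gain versus Number of FGTIs).** *Fix $R$.*

*(a) For fixed $X$ and $d\le XR$, we have $G_R(N,X,d)\to XR/d$.*

*(b) If $X=O(\ln N)$, then $G_R(N,X,1)=\Theta(X)$.*

*(c) If $X/\ln N\to\infty$ and $X_*=\min\{X,\sqrt N\}$, then*
$$
G_R(N,X,1)=(1+o(1))\,\ln\frac N{X_*}\,\ln\frac{X_*}{\ln N}.\tag{4}
$$
*In addition, $\sup_{R,X}G_R(N,X,1)=(\tfrac14+o(1))\ln^2N$.*

*Proof.* Appendix F derives both theorems from Sections IV and V. ∎

**Interpretation 1: A few CHUs do not suffice.** Every fixed fan-out leaves a gap of order $\ln^2N$, and a second CHU only halves it in (3). Fan-out $\ln N$ still leaves a gap of order $\ln N$. The gap is bounded exactly when $d=N^{\Omega(1)}$. This answers (Q1).

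**Interpretation 2: Dispersion needs fine scheduling.** With few FGTIs, the possible gain is proportional to their number. Returns diminish beyond about $\ln N$ FGTIs and vanish to leading order at $\sqrt N$. This answers (Q2).

## IV. Reducing the Fan-Out of a Schedule

**Theorem 3 (Schedule Conversion).** *Suppose $d=1$ or $R=1$. Take a schedule with $X$ FGTIs, latency $T$ and energies $E_u$, and any weights $\alpha_u\ge0$. Put $A=RT$ and $\lambda=\ln(1+\max g_{uh})$. Choose*
$$
0<\delta\le\tfrac1{10},\qquad 0<\theta<1,\qquad L\ge\max\Big\{\frac2{\delta^2},\ \ln\frac n{\delta A}\Big\},
$$
*and define*
$$
\omega_j=\frac{L+j\ln\frac1{1-\theta}}{\theta(1-2\delta)},\qquad \kappa=\Big(\sum_{j=1}^d\frac1{\omega_j}\Big)^{-1},\qquad y=\min\Big\{n,\ A\lambda,\ \frac M\kappa\Big\},
$$
$$
B=1+\kappa\Big(3+\ln^+\frac{y\,\omega_d}{\delta\,\omega_1}\Big).\tag{5}
$$
*Then some schedule has fan-out at most $d$, at most $M+1$ FGTIs, latency at most $(B+2)T$, and energies $E'_u$ satisfying*
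$$
\sum_u\alpha_uE_u'\le(1+10\delta)\sum_u\alpha_uE_u .
$$
*For $d=1$, $X+1$ FGTIs suffice at an additional latency of $RT/\delta$.*

*Proof.* See Appendix A. ∎

**Interpretation 3: Energy.** The upper bounds in (3) and (4) follow by letting $\delta\to0$. They can thus be met with a factor $1+o(1)$ in energy. Once the deadline is relaxed by these amounts, further dispersion saves essentially no D2D energy.

## V. Worst-Case Networks

We build networks from set systems. Call the elements of $\{1,\dots,X\}\times\{1,\dots,R\}$ *labels*, and give each DPU $u$ a set $C_u$ of labels. A *staircase* of length $m$ is a sequence of DPU–label pairs $(v_1,c_1),\dots,(v_m,c_m)$ with
$$
c_i\notin C_{v_i}\ \text{ for all } i,\qquad c_j\in C_{v_i}\ \text{ for all } i<j .
$$

**Proposition 1 (Networks from Set Systems).** *Fix $R$ and $0<\varepsilon\le\frac1{10}$, and let $N$ be large. Suppose that $n,M\le N/\ell$, that each $C_u$ has at least $1/\varepsilon$ labels and at most one per FGTI, and that no staircase is longer than $\ell^2$. Then there is a network with gains at most $\ell^2$ and $T(X)\le X$ that has the following property.*

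*Each schedule with fan-out at most $d$ and latency $T'\le X\ell^2$ determines at most $X\ell^5$ exceptional DPUs. For every other DPU, it determines a nonempty set $F_u\subseteq C_u$ with $|F_u|\le d$. Call a sequence $u_1,\dots,u_k$ of non-exceptional DPUs a chain if $F_{u_i}\cap C_{u_j}=\emptyset$ for all $i<j$. Every chain satisfies*
$$
RT'\ge(1-3\varepsilon)\sum_i|C_{u_i}|.\tag{6}
$$

*Proof.* See Appendix B. ∎

Random sets and nested sets give the next two bounds.

**Proposition 2 (Small Fan-Out).** *If $R$ is fixed, $d=O(\ell)$, $X\le\sqrt N$ and $X/\ell\to\infty$, then*
$$
G_R(N,X,d)\ge\frac{1-o(1)}d\,\ln\frac NX\,\ln\frac X\ell .
$$

*Proof.* See Appendix C. ∎

**Proposition 3 (Large Fan-Out).** *For fixed $0<\varepsilon\le\frac1{10}$, large $N$ and $\ell\le d\le N$,*
$$
G_1(N,\infty,d)\ge\frac{(1-9\varepsilon)\,\ell}{\ln(d/\ell)+O_\varepsilon(1)} .
$$

*Proof.* See Appendix D. ∎

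The last bound uses a different network, with high SNR.

**Proposition 4 (Few FGTIs).** *For fixed $R$, $X$ and $d\le M$, we have $\liminf G_R(N,X,d)\ge M/d$.*

*Proof.* See Appendix E. ∎

## VI. Conclusion and Future Work

We determined the largest latency gain of gradient dispersion as a function of fan-out and of scheduling granularity. These are asymptotic worst-case laws, and we do not claim that typical deployments attain them. The corresponding laws for distance-based path loss and for fading within the D2D phase remain open. So do the leading constants when $d$ or $X$ is proportional to $\ln N$.

## Appendix A: Proof of Theorem 3

**Step 1: Usable slots.** Discard slots of zero duration. Put $\mu_c=t_c/A$, so that $\sum_c\mu_c=1$, and put $f_u(c)=\psi_u(c)/\mu_c$. Then
$$
f_u(c)\le A\,r_u(c)\le A\lambda.\tag{7}
$$
Call $c$ *usable* for $u$ if $f_u(c)\ge\delta$ and $p_u(c)/r_u(c)\le E_u/\delta$. Each condition excludes slots that carry at most a fraction $\delta$ of the gradient. The usable slots therefore carry a fraction $D_u\ge1-2\delta$.

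**Step 2: Choosing the chunks.** Attach to each slot $c$ an independent Poisson process of rate $\mu_c$ on $(0,\infty)$. For DPU $u$, divide the points of each usable slot $c$ by $f_u(c)$ and merge the results. This gives a Poisson process $w_1<w_2<\cdots$ of rate $D_u$. The slots $c_1,c_2,\dots$ from which these points come are i.i.d. with law $\psi_u/D_u$ on the usable slots.

*Accept* $u$ if $w_j\le\omega_j$ for all $j\le d$. An accepted DPU sends a chunk of size $\kappa/\omega_j$ in slot $c_j$ for each $j\le d$, with its original power and destination. These sizes sum to one. DPUs with no chunk in a slot are silenced there, which cannot lower the remaining rates.

The sequence $e^{\theta D_uw_j}(1-\theta)^j$ is a nonnegative martingale with mean one. By the maximal inequality, it ever reaches $e^L$ with probability at most $e^{-L}$. Hence
$$
\Pr(u\text{ is rejected})\le e^{-L}\le\delta\min\{1,A/n\}.
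$$
By Markov's inequality, at most $A$ DPUs are rejected with probability at least $1-\delta$.

**Step 3: New slot lengths.** Let $b_c$ be the longest time that an accepted DPU needs in slot $c$ at its original rate.

First consider pairs $(u,c)$ with $f_u(c)>y$. By (7), they occur only if $y=n$ or $y=M/\kappa$, and they have rate at least $y/A$. If $y=n$, they need total time at most $A/n$ per DPU. If $y=M/\kappa$, length $A\kappa/M$ per slot suffices for them. They contribute at most $A(1+\kappa)$ to $\sum_cb_c$.

Now let $f=f_u(c_j)\le y$. Chunk $j$ comes from the point $z=w_jf\le\omega_jf$, and by (7) it takes time at most
$$
\frac{A\kappa}{\omega_jf}\le A\varphi(z),\qquad\text{where }\ \varphi(z)=\frac{\kappa\,\mathbf 1\{z\le y\omega_d\}}{\max\{z,\delta\omega_1\}}.
$$
Different chunks of one DPU come from different points. Thus $\sum_cb_c\le A(1+\kappa+\Phi)$, where $\Phi$ is the sum of $\varphi$ over all points of all slots. These points form a Poisson process of rate one, so
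$$
\mathbb E\Phi=\int\varphi\le\kappa\Big(1+\ln^+\frac{y\omega_d}{\delta\omega_1}\Big),\qquad \operatorname{Var}\Phi=\int\varphi^2\le\frac{2\kappa^2}{\delta\omega_1}\le\delta\kappa^2 .
$$
By Chebyshev's inequality, $\sum_cb_c\le AB$ with probability at least $1-\delta$.

**Step 4: Rejected DPUs.** Suppose at most $A$ DPUs are rejected. Let $g_u^*=\max_hg_{uh}$. Since $r_u(c)\le g_u^*p_u(c)$, we have $1\le g_u^*E_u\le g_u^*T$.

In one extra FGTI, each rejected DPU sends to its strongest CHU with power $1/(Ag_u^*)$ on every PRB. Its total power is $1/(Tg_u^*)\le1$. Every CHU receives total power at most one per PRB. The inequality
$$
\ln\Big(1+\frac a{1+b}\Big)\ge\frac a{1+a+b}\tag{8}
$$
then gives rate at least $1/(2A)$ per PRB. All rejected DPUs finish within time $2T$, and each spends energy at most $2/g_u^*\le2E_u$.

**Step 5: Energy.** The new energy of $u$ is at most
$$
\xi_u=\sum_{j\le d}\frac\kappa{\omega_j}\,\frac{p_u(c_j)}{r_u(c_j)}+2E_u\mathbf 1\{u\text{ is rejected}\},
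$$
and $\mathbb E\xi_u\le\big((1-2\delta)^{-1}+2\delta\big)E_u$. The events of Steps 2 and 3 hold together with probability at least $1-2\delta$. Some outcome in their intersection therefore satisfies
$$
\sum_u\alpha_u\xi_u\le\frac{1+2\delta}{(1-2\delta)^2}\sum_u\alpha_uE_u\le(1+10\delta)\sum_u\alpha_uE_u .
$$
Fix such an outcome.

**Step 6: Layout.** If $R=1$, run the slots consecutively with durations $b_c$. This takes time at most $BT$.

If $d=1$, place intervals of lengths $b_c$ consecutively in $[0,RBT)$. Cut this range into $R$ pieces of length $BT$, one per PRB. Start an FGTI wherever an interval starts, which requires at most $M$ FGTIs.

A DPU assigned to slot $c$ uses the initial portion of that interval, of length $a=1/r_u(c)$. It is active on at most $m=\lceil a/(BT)\rceil$ PRBs in any FGTI. If $m=1$, its power budget is met. Otherwise, usability and $B\ge\kappa=\omega_1\ge2/\delta$ give
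$$
m\,p_u(c)\le\frac{2a\,p_u(c)}{BT}\le\frac{2E_u}{\delta BT}\le1 .
$$

Alternatively, for $d=1$, sort the $b_c$ in decreasing order and put each $R$ consecutive slots into one FGTI. Every accepted DPU then uses a single PRB. These at most $X$ FGTIs last at most $\max_cb_c+\sum_cb_c/R\le RT/\delta+BT$.

Appending the FGTI of Step 4 completes the proof. ∎

## Appendix B: Proof of Proposition 1

**The network.** For each label $c$, divide the DPUs with $c\in C_u$ into as few groups as possible, subject to $\sum1/|C_u|\le\varepsilon$ in each group. All groups but one have sum above $\varepsilon/2$. Give each group its own CHU, with label $c$. There are at most $M+2n/\varepsilon$ CHUs, and hence at most $N$ devices.

Put $S=\ell^2$ and $\gamma_u=1/((1-\varepsilon)|C_u|)$. For a CHU $h$ with label $c$, set
$$
g_{uh}=\begin{cases}S&\text{if } c\notin C_u,\\ \gamma_u&\text{if $u$ is in the group of } h,\\ 0&\text{otherwise.}\end{cases}
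$$
Take $X$ FGTIs of unit length. In slot $c$, let the DPUs with $c\in C_u$ send at full power to the CHUs of their groups. Each such CHU receives power at most $\varepsilon/(1-\varepsilon)$. By (8), DPU $u$ has rate at least $1/|C_u|$ in each of its slots. Thus $T(X)\le X$.

**Exceptional DPUs.** Now fix a schedule as in the statement. Call a transmission of $u$ *stray* if the label of its destination is outside $C_u$. We show that stray transmissions carry little data.

Fix a slot, and consider the stray transmitters with positive power. Write $c(u)$ for the label of the destination of $u$. Let $J(u)$ consist of those transmitters $v$ with $c(u)\notin C_v$, so that $u\in J(u)$. Put
$$
z_u=\frac{Sp_u}{1+S\sum_{v\in J(u)}p_v}\le\frac S{1+S}.
$$
By (1) and convexity, $r_u\le-\ln(1-z_u)\le2z_u\ln(1+S)$.

Give each such transmitter $v$ an independent exponential clock of rate $p_v$. Say that $u$ *wins* if its clock rings first in $J(u)$. This has probability at least $z_u$. If $v$ rings before a winner $u$, then $c(u)\in C_v$. The winners, in ringing order, therefore form a staircase. Taking expectations gives $\sum_uz_u\le\ell^2$.

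Over the whole schedule, stray transmissions thus carry at most $2RT'\ell^2\ln(1+S)\le\varepsilon X\ell^5$ units of data. Call a DPU exceptional if more than a fraction $\varepsilon$ of its gradient is stray. There are at most $X\ell^5$ such DPUs. For any other DPU, let $F_u$ consist of the labels in $C_u$ of the CHUs to which it sends data.

**Chains.** Fix a chain and a slot. Let $p_i\le1$ be the power of $u_i$, let $P_i=\sum_{j\ge i}p_j$, and let $\chi(x)=1/(1+Sx)$. A non-stray destination of $u_i$ hears every later member of the chain with gain $S$. So the non-stray rate of $u_i$ is at most $\gamma_{u_i}p_i\chi(P_{i+1})$. Moreover,
$$
\sum_ip_i\chi(P_{i+1})\le\sum_ip_i\chi(P_i)+\sum_i\big(\chi(P_{i+1})-\chi(P_i)\big)\le\int_0^N\!\chi+1=1+\frac{\ln(1+SN)}S .
$$
Each $u_i$ delivers at least $1-\varepsilon$ through non-stray transmissions. Summing over slots gives
$$
\sum_i\frac{1-\varepsilon}{\gamma_{u_i}}\le(1+o(1))RT',
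$$
which implies (6). ∎

## Appendix C: Proof of Proposition 2

Fix $0<\varepsilon\le\frac1{10}$. Put $n=\lfloor N/\ell\rfloor$ and $L_0=\ln(N/X)\in[\ell/2,\ell]$. Independently for each DPU, draw an integer $k\in[1/\varepsilon,\varepsilon X]$ with probability proportional to $1/k$. Form $C_u$ by choosing $k$ distinct FGTIs uniformly, and a uniform PRB in each.

**Staircases.** Let $t=\lceil\ell\rceil$. The DPUs of a staircase are distinct, and so are its labels. A staircase of length $2t$ thus gives $t$ DPUs with $t$ common labels. This has probability at most $(nM\varepsilon^t)^t=o(1)$.

**Avoiding labels.** Let $s$ be an integer with $RL_0/\varepsilon\le s\le\varepsilon X$, and let $F$ be a set of at most $s$ labels. Put $k_s=(1-3\varepsilon)ML_0/s$. The interval $[(1-\varepsilon)k_s,k_s]$ lies in $[1/\varepsilon,\varepsilon X]$, and $|C_u|$ falls in it with probability at least $\varepsilon/(2\ell)$.

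Given such a size, expose the labels of $C_u$ one at a time. Each lies in $F$ with conditional probability at most $s/((1-\varepsilon)M)$. Using $1-z\ge e^{-z/(1-z)}$, the set $C_u$ avoids $F$ with probability at least
$$
\exp\Big(-\frac{k_ss}{(1-2\varepsilon)M}\Big)\ge e^{-(1-\varepsilon)L_0}.
$$
The expected number of DPUs that have size in this interval and avoid $F$ is therefore at least $\varepsilon XN^{\varepsilon/2}/(4\ell^2)\ge4X\ell^5$. By the Chernoff bound, there are fewer than $2X\ell^5$ of them with probability at most $e^{-X\ell^5/2}$.

There are at most $X2^M$ pairs $(s,F)$. Hence some outcome has at least $2X\ell^5$ such DPUs for every pair, and no staircase of length $2t$. Apply Proposition 1 to this outcome.

**The chain.** Schedules with $T'>X\ell^2$ already obey the claimed bound, so take $T'\le X\ell^2$. Let $i$ run upward through the integers in $[RL_0/(\varepsilon d),\,\varepsilon X/d]$. At step $i$, the sets $F_u$ of the DPUs chosen earlier contain at most $s=id$ labels. We can therefore append a non-exceptional DPU that avoids them and has $|C_u|\ge(1-4\varepsilon)ML_0/(id)$. By (6),
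$$
\frac{T'}X\ge(1-7\varepsilon)\frac{L_0}d\sum_i\frac1i\ge(1-7\varepsilon)\frac{L_0}d\,\ln\frac{\varepsilon X}{d+RL_0/\varepsilon}.
$$
The last logarithm is $\ln(X/\ell)-O(1)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## Appendix D: Proof of Proposition 3

Put $s=\lfloor\varepsilon\ell\rfloor$ and $\rho=1+\lceil d/(\varepsilon^2s)\rceil$. Let $J$ be the largest integer with $X:=s\rho^{J-1}\le N^{1-2\varepsilon}$. Then
$$
\frac{(1-3\varepsilon)\ell}{\ln\rho}\le J\le\ell,\qquad \ln\rho=\ln(d/\ell)+O_\varepsilon(1).
$$
At each level $j=0,\dots,J-1$, divide the $X$ labels into $\rho^j$ equal blocks, and divide each block into $s$ equal parts. For every union of at least $(1-\varepsilon)s$ parts of one block, create $\lceil X\ell^6/\rho^j\rceil$ DPUs with that label set. This gives $n\le2^{s+1}JX\ell^6\le N/\ell$.

**Staircases.** In a staircase of length $m$, the first $m-1$ sets contain $c_m$. Those of a given level therefore lie in one block. Their running intersection is a nonempty union of parts, and it shrinks strictly with each further set. So each level supplies at most $s$ of them, and $m\le Js+1\le\ell^2$. Proposition 1 applies.

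**The chain.** Again we may assume $T'\le X\ell^2$. Go through the levels in order, choosing at most one DPU per block. Before level $j$, the sets $F_u$ of the chosen DPUs contain at most $d\rho^j/(\rho-1)\le\varepsilon^2s\rho^j$ labels.

At most $\varepsilon\rho^j$ blocks of level $j$ contain more than $\varepsilon s$ of these labels. In each other block, the parts containing none of them form one of our label sets. All copies of that set are exceptional in at most $\rho^j/\ell\le\varepsilon\rho^j$ blocks. Choose a non-exceptional copy in every remaining block.

The sets chosen at one level are disjoint, so the result is a chain. Each level contributes total size at least $(1-2\varepsilon)(1-\varepsilon)X$. By (6), $T'/X\ge(1-6\varepsilon)J$, which proves the claim. ∎

## Appendix E: Proof of Proposition 4

**The network.** Fix an integer $K\ge1$, and let $\beta=e^\Lambda$ be large. A *type* is a pair $(a,f)$, where $a\in\{1,\dots,K\}$ and $f$ is a probability vector on $\{1,\dots,M\}$ whose entries are multiples of $1/K$. Create $KM(3KM+2)$ DPUs of each type. Their number $n$ does not depend on $\Lambda$.

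Put $q_{uj}=\beta^{-3a_uj}$. For each DPU $w$ and each $j\le M$, create a CHU $(w,j)$. Its gain from $w$ is $\beta^{f_w(j)}/q_{wj}$, and its gain from any other DPU $u$ is $1/q_{uj}$. All rates are at most $\Lambda(3KM+2)$. This network is admissible for all large $N$.

Take $X$ equal FGTIs, and in slot $j$ let each $u$ send to $(u,j)$ with power $q_{uj}$. Its rate is $\ln(1+\beta^{f_u(j)}/n)\ge\Lambda f_u(j)-\ln n$. Hence
$$
T(X)\le\frac X{\Lambda-M\ln n}.\tag{9}
$$

**A single slot.** Consider any nonzero power vector. For each $j$, put $m_j=\max_vp_v/q_{vj}$ and call one maximizer a *leader*. Put $Y_j(a)=\log_\beta m_j-3aj$. Call $j$ *open* for $a$ if $Y_j(a)\le\min_iY_i(a)+1$.

Every DPU satisfies $\log_\beta p_u\le\min_iY_i(a_u)$. A non-leader $u$ that sends to a CHU $(w,j)$ faces interference at least $m_j$. Its signal-to-interference ratio is therefore at most $\beta^{f_u(j)+\min_iY_i(a_u)-Y_j(a_u)}$. Consequently,
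$$
r_u\le\ln2+\Lambda f_u(j)\,\mathbf 1\{j\text{ is open for }a_u\}.\tag{10}
$$
For $i\ne j$, the difference $Y_i(a)-Y_j(a)$ is affine in $a$, with slope at least $3$ in absolute value. So $i$ and $j$ are both open for at most one $a$. It follows that at most $K+M^2$ pairs $(a,j)$ are open.

**A whole schedule.** Take a schedule with fan-out at most $d$ and latency $T'$, and put $A'=RT'$. By averaging, there is an $a$ such that the total durations $\tau_j$ of the slots in which $j$ is open for $a$ satisfy $\sum_j\tau_j\le(1+M^2/K)A'$.

Some probability vector $f$ has $f(j)\tau_j\le\sum_i\tau_i/M^2$ for every $j$. If some $\tau_j$ is zero, take the corresponding unit vector. Otherwise take $f(j)\propto1/\tau_j$ and use the arithmetic–harmonic mean inequality. Rounding each entry by at most $1/K$ gives a type $(a,f)$ with
$$
f(j)\tau_j\le A'\big(M^{-2}+2/K\big)\quad\text{for all }j .
$$
Each slot has at most $M$ leaders. So some DPU of this type is a leader for total duration at most $A'/(K(3KM+2))$, during which it delivers at most $\Lambda A'/K$. It uses at most $d$ indices $j$, so (10) gives
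$$
1\le A'\Big[\ln2+\Lambda\Big(\frac d{M^2}+\frac{2d+1}K\Big)\Big].
$$
Combine this with (9), let $\Lambda\to\infty$, and then let $K\to\infty$. ∎

## Appendix F: Proofs of Theorems 1 and 2

For a given schedule, put $y_0=\min\{n,A\lambda\}$. Each DPU delivers one unit, so $1\le y_0\le N$. Since $\lambda\le2\ell$, we also have $n/A\le2\ell N/y_0$.

**Upper bounds for $d=o(\ell)$.** Suppose $d=1$ or $R=1$. Apply Theorem 3 with fixed $\delta$, $\theta=1-\delta$ and $L=\ln(N/y_0)+\delta\ell$, which is admissible for large $N$. Every $\omega_j$ is $(1+O(\delta))L$, so
$$
B\le(1+O(\delta))\,\frac Ld\,\big(\ln^+y+O_\delta(1)\big).\tag{11}
$$
Now $y\le y_0$ and $\ln(N/y_0)\ln y_0\le\ell^2/4$. Letting $\delta\to0$ gives the upper bound $(1+o(1))\ell^2/(4d)$. For $d=1$, it is uniform in $R$ and $X$.

Next let $d=1$, $R$ be fixed, $X\le\sqrt N$ and $X/\ell\to\infty$. There are two cases.

- If $y_0\le X/\ell$, use the fact that $\ln(N/z)\ln z$ increases on $[1,\sqrt N]$.
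- If $y_0>X/\ell$, then $L\le\ln(N\ell/X)+\delta\ell$ and $y\le XR/(\delta\ell)$.

In both cases, (11) is at most $(1+O(\delta)+o(1))\ln(N/X)\ln(X/\ell)$.

**Upper bounds for general $d$.** Let $R=1$, $\theta=\delta$ and $L=2\ell$. Put $\nu=\ln\frac1{1-\delta}$. Comparing the sum with an integral gives
$$
\frac1\kappa\ge\frac{\delta(1-2\delta)}\nu\,\ln\Big(1+\frac{d\nu}{2\ell+\nu}\Big).
$$
Since $y\le N$ and $\omega_d/\omega_1\le d$, we have $B\le1+\kappa(\ell+\ln d+O_\delta(1))$. Taking $\delta=1/10$ gives the upper bound in (2). Letting $\delta\to0$ gives the upper bound in the second case of (3).

**Lower bounds.** For $R=1$, Proposition 2 with $X=\lfloor\sqrt N\rfloor$ covers $d\le\ell$, and Proposition 3 covers $d\ge\ell$. This proves (3), and it proves (2) for $R=1$. Running the $R$ slots of each FGTI consecutively on one PRB multiplies latency by $R$ and preserves fan-out. So $G_R(N,\infty,d)$ and $G_1(N,\infty,d)$ differ by a factor of at most $R$, which completes Theorem 1.

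Proposition 2 with $\lfloor X_*\rfloor$ FGTIs gives the lower bound in Theorem 2(c). Together with the uniform upper bound above, it also gives the final assertion of that theorem.

**Parts (a) and (b) of Theorem 2.** Let each DPU keep the $d$ slots that carry most of its data. They carry at least a fraction $d/M$ of it, so stretching all durations by $M/d$ gives $G_R(N,X,d)\le M/d$. With Proposition 4, this proves (a). It also gives the upper bound in (b).

For the lower bound in (b), choose a large constant $C$ with $X\le C\ell$, and put $N'=\lfloor e^{X/C}\rfloor\le N$. For large $X$ we have $C\ln N'\le X\le\sqrt{N'}$. Part (c) and monotonicity in $N$ then give
$$
G_R(N,X,1)\ge G_R(N',X,1)\ge\tfrac14\ln N'\,\ln C=\Omega(X).
$$
For bounded $X$, the bound $G_R\ge1$ suffices. ∎
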